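\documentclass[pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Uncomputable asymptotics of non-Hermitian Harish-Chandra-Itzykson-Zuber integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The large $N$ action of a Hermitian matrix Brownian bridge follows from one-dimensional hydrodynamics. We consider the Ginibre bridge, governed by the unitary integral of $\exp[N\re\Tr(UaU^\dagger b^\dagger)]$, where $a$ and $b$ are finite matrices repeated along the diagonal. For each fixed $a$ with algebraic entries we prove a dichotomy. Either $a$ is Hermitian up to a shift and a phase, and the integral is the usual one, or no algorithm finds its large $N$ free energy for all rational $b$ of all sizes, even with an error of order $1+\|b\|^{1/2}$. The second case includes the $2\times2$ Jordan block and the diagonal matrix of cube roots of unity. Each $a$ of the second kind also has a matrix partner with which no optimal free coupling is Connes embeddable.
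\end{abstract}

\maketitle

This paper concerns matrix diffusions conditioned on both of their endpoints. For Hermitian matrices the weight of such a bridge is the Harish-Chandra-Itzykson-Zuber (HCIZ) integral \cite{HC,IZ}, which also appears in two-matrix models, in large deviations of spectra and in matrix denoising. Its large $N$ limit is the action of an Euler fluid, found by Matytsin \cite{MAT} and established by Guionnet and Zeitouni \cite{GZ}. The optimal flow is a free Brownian bridge \cite{GUI}, and a convergent numerical scheme for it is available \cite{MM}.

Grela, Nowak and Tarnowski \cite{GNT} showed that Hermitian and non-Hermitian matrix dynamics obey Hamilton-Jacobi (HJ) equations of the same form, with a quaternion replacing the complex spectral variable. They treated the Hermitian bridge by adding an auxiliary coordinate, and proposed their method as a route to non-Hermitian HCIZ-type integrals. Our aim is to determine how far such an extension can go.

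We take the integral dictated by the simplest non-Hermitian dynamics of Ref.~\cite{GNT}, the Ginibre diffusion. Let $a$ and $b$ be complex matrices of sizes $k$ and $d$. The size $N$ always runs over common multiples of $k$ and $d$, and we keep the letters $a,b$ for the amplified matrices $a\otimes 1_{N/k}$ and $b\otimes 1_{N/d}$. We write $\tr$ for the normalized trace, $\|X\|_2^2=\tr X^\dagger X$, and $\|X\|$ for the operator norm. With $dU$ the Haar probability measure on $U(N)$, the free energy is
\begin{equation}
F_N(a,b)=\frac1{N^2}\ln\int dU\, e^{N\re\Tr(UaU^\dagger b^\dagger)} .
\label{F}
\end{equation}
The Ginibre transition density is $p_t(X,Y)=(N/\pi t)^{N^2}\exp(-N^2\|X-Y\|_2^2/t)$, so the action of the bridge between two unitary orbits reads
\begin{equation*}
-\frac1{N^2}\ln\int dU\,\frac{p_t(UaU^\dagger,b)}{p_t(0,0)}
=\frac{\|a\|_2^2+\|b\|_2^2}{t}-F_N(a,2b/t).
\end{equation*}
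The real part in \eqref{F} matters. Without it the determinantal formula survives and only eigenvalues enter \cite{SW}, but the integral is no longer a transition density. The limit of \eqref{F} is given by a convergent series at weak coupling \cite{CGM}, and the rank-one version of the integral has been studied recently \cite{BP}.

At strong coupling \eqref{F} is controlled by the largest overlap,
\begin{equation}
E_N(a,b)=\max_U\re\tr(UaU^\dagger b^\dagger),\qquad
E(a,b)=\sup_N E_N(a,b)=\lim_{N\to\infty}E_N(a,b).
\label{E}
\end{equation}
The limit exists because direct sums make $NE_N$ superadditive. Free probability offers a candidate for it. A \textit{coupling} is a pair $x,y$ in a tracial von Neumann algebra $(\mathcal M,\tau)$ such that $x$ has the $*$-moments of $a$ and $y$ has those of $b$. Let $E^*(a,b)$ be the supremum of $\re\tau(xy^\dagger)$ over couplings. Then $E\le E^*$, and $\|a\|_2^2+\|b\|_2^2-2E^*$ is the squared Wasserstein distance of Biane and Voiculescu \cite{BV}.

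It is instructive to look first at the solvable case. Call $a$ \textit{essentially Hermitian} if $a=\gamma_0+\gamma_1h$ with $h$ Hermitian and $\gamma_0,\gamma_1\in\mathbb C$. Equivalently, $a$ is normal and its eigenvalues lie on a line. If $B$ is the Hermitian part of $\gamma_1b^\dagger$, then
\begin{equation*}
\re\tr(UaU^\dagger b^\dagger)=\re(\gamma_0\tr b^\dagger)+\tr(UhU^\dagger B),
\end{equation*}
so \eqref{F} is the Hermitian HCIZ integral whatever $b$ is. In any coupling, the traces of products of spectral projections of $h$ and $B$ form a classical coupling of the two spectra. The best one matches the eigenvalues in increasing order, and it is realized by a unitary matrix. Hence $E=E^*$, and both are found by sorting.

Our main result says that no other initial matrix with algebraic entries admits an effective solution, even a very rough one (see Tab.~\ref{tab}).

\medskip
\noindent\textbf{Theorem.} \textit{Fix a square matrix $a$ with algebraic entries, and let $b$ range over square matrices of all sizes with entries in $\mathbb Q+i\mathbb Q$. The following are equivalent.}
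\begin{enumerate}
\item[(i)] \textit{$a$ is essentially Hermitian.}
\item[(ii)] \textit{Some algorithm, given $b$, computes $E(a,b)$ to any requested accuracy.}
\item[(iii)] \textit{There are a constant $K$ and an algorithm which, given $b$, returns a rational number $f(b)$ with}
\begin{equation*}
\liminf_{N\to\infty}|F_N(a,b)-f(b)|\le K\big(1+\|b\|^{1/2}\big).
\end{equation*}
\item[(iv)] \textit{$E(a,b)=E^*(a,b)$ for every $b$.}
\end{enumerate}

We neither assume nor prove that $F_N$ converges. The failure of (iii) means that no algorithm always comes close to even one of its limit points.

\begin{table}[ht]
\caption{\label{tab}The bridge problem for a fixed initial matrix $a$ with algebraic entries and an arbitrary final matrix $b$. Computability refers to statements (ii) and (iii) of the Theorem.}
\begin{ruledtabular}
\begin{tabular}{llll}
initial matrix & example & asymptotics & free couplings\\
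\hline
normal, spectrum on a line & $\diag(1,-1)$ & computable & $E=E^*$ for all $b$\\
normal, spectrum not on a line & $\diag(1,e^{2\pi i/3},e^{4\pi i/3})$ & uncomputable (Sec.~\ref{sec:normal}) & $E<E^*$ for some $b$\\
non-normal & $2\times2$ Jordan block & uncomputable (Sec.~\ref{sec:nonnormal}) & $E<E^*$ for some $b$
\end{tabular}
\end{ruledtabular}
\end{table}

The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen \cite{MIP}. Goldbring and Hart \cite{GH} deduced from it that general trace polynomials in many matrices cannot be optimized effectively over all dimensions. Closest to our subject is the work of Gangbo, Jekel, Nam and Shlyakhtenko \cite[Prop.~1.6]{GJNS}. Combining Ref.~\cite{MIP} with the Haagerup-Musat theory of factorizable channels \cite{HM}, they obtained, for certain $n$, two $n^2$-tuples of Hermitian $n\times n$ matrices whose optimal couplings are not Connes embeddable. The integral \eqref{F} has only two Hermitian matrices at each end, and in the Theorem one end is prescribed and may be as small as $2\times2$. Our contribution is to show that this suffices for every $a$ outside the solvable class.

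\section{Bridge at strong coupling}
\label{sec:strong}

\textit{Conventions.} A quantity is called computable if an algorithm finds it to any requested accuracy. Since $|E(a,b)-E(a,b')|\le\|a\|\,\|b-b'\|$, an algorithm as in (ii) also handles matrices $b$ with algebraic entries. Rectangular matrices are amplified like square ones, and their norm $\|\cdot\|_2$ is normalized by the dimension in use. Constants in $O(\cdot)$ never depend on the amplification. They arise from norms, sizes and inverse spectral gaps of the finite matrices already chosen, so upper bounds for them can be computed.

\subsection{From the free energy to the largest overlap}

The group $U(N)$ lies in the unit ball of a normed space of real dimension $2N^2$. By comparison of volumes, a maximal $\delta$-separated subset has at most $(1+2/\delta)^{2N^2}$ points. Every closed operator norm ball of radius $\delta$ in $U(N)$ therefore has Haar measure at least $(1+2/\delta)^{-2N^2}$. On the ball around a maximizer of \eqref{E}, the overlap drops by at most $2\delta\|a\|\|b\|$. Taking $1/\delta=\|a\|\|b\|$ gives
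\begin{equation}
0\le E_N(a,b)-F_N(a,b)\le 2+2\ln\big(1+2\|a\|\|b\|\big),
\label{laplace}
\end{equation}
which is trivial if $a$ or $b$ vanishes. Thus (ii) implies (iii). Conversely, $E(a,tb)=tE(a,b)$ for $t>0$, so (iii) and \eqref{laplace} give $f(tb)/t=E(a,b)+O(t^{-1/2})$ for integers $t\ge1$. Hence (ii) and (iii) are equivalent.

\textit{An example.} The principal function of Ref.~\cite{GNT} is the potential $\Phi_b(z,w)=\tr\ln[(z-b)(z-b)^\dagger+|w|^2]$. The potentials of the endpoints do not determine the action. Take
\begin{equation*}
a=\begin{pmatrix}0&1&0\\0&0&2\\0&0&0\end{pmatrix}.
\end{equation*}
Transposition preserves singular values, so $\Phi_{ta}=\Phi_{ta^T}$, a coincidence familiar from the theory of pseudospectra \cite{FR}. The moment $\tr(X^2X^{\dagger2}XX^\dagger)$ equals $4/3$ at $a$ and $16/3$ at $a^T$, and it is $192$-Lipschitz in $\|\cdot\|_2$ on $\|X\|\le2$. Hence $\|UaU^\dagger-a^T\|_2\ge1/48$ for all $N$ and $U$, and \eqref{laplace} yields
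\begin{equation*}
F_N(a,ta)-F_N(a,ta^T)\ge t/4608-2-2\ln(1+8t).
\end{equation*}
One might hope to repair this with more auxiliary coordinates. The Theorem excludes every repair that would lead to an algorithm for all $b$.

\subsection{Imposing constraints}

Two elementary tools will be used repeatedly.

\textit{Rounding.} Let $W$ be an isometry and $P$ an orthogonal projection whose rank is at least that of $W$. Write $PW=W'|PW|$, where $W'$ is an isometry into the range of $P$. Since $(1-s)^2\le1-s^2$ on $[0,1]$, we have $\|W'-PW\|_2\le\|(1-P)W\|_2$, and so
\begin{equation}
\|W-W'\|_2\le\sqrt2\,\|(1-P)W\|_2 .
\label{round}
\end{equation}

\textit{Penalties.} Let $\varphi$ and $\Delta\ge0$ be continuous functions on a compact set. Suppose that for each $X$ there is an $X'$ with $\Delta(X')=0$ and $|\varphi(X)-\varphi(X')|\le c\sqrt{\Delta(X)}$. Since $c\sqrt\Delta-\lambda\Delta\le c^2/4\lambda$ for $\lambda>0$,
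\begin{equation}
0\le\max(\varphi-\lambda\Delta)-\max_{\Delta=0}\varphi\le\frac{c^2}{4\lambda}.
\label{penalty}
\end{equation}

\section{Frame problem}
\label{sec:frame}

We now introduce the problem that will be encoded in the final matrix $b$. For Hermitian $2m\times2m$ matrices $M_1,\dots,M_m$, put
\begin{equation}
\nu(M)=\sup_n\max_W\frac1n\sum_{q=1}^m\Tr\big[W_q^\dagger(M_q\otimes1_n)W_q\big].
\label{nu}
\end{equation}
Here each $W_q$ is a $2mn\times n$ matrix and $W=(W_1,\dots,W_m)$ is an isometry, that is, $W_q^\dagger W_{q'}=\delta_{qq'}1_n$. In this section $\tr$ and $\|\cdot\|_2$ are normalized by $n$.

\textit{Basics of nonlocal games.} A game has a finite set $\mathcal X$ of questions $x$, a finite set of answers $i$ labeled by consecutive integers, and rational losses $\ell_{qq'}\ge0$ indexed by pairs $q=(x,i)$, $q'=(x',i')$. The number $\ell_{qq'}$ is the probability of the questions $x,x'$ if the answers $i,i'$ lose, and is zero otherwise. A strategy is a family of $n\times n$ orthogonal projections $P_q$ with $\sum_iP_{(x,i)}=1$ for each $x$. Its loss is
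\begin{equation*}
\mathcal L(P)=\sum_{q,q'}\ell_{qq'}\tr P_qP_{q'} .
\end{equation*}
We use the synchronous form of $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP}, as given in Theorems 3.4 and 3.7 of Ref.~\cite{GH}:

\textit{From a Turing machine one can compute a game such that the infimum of $\mathcal L$ over all strategies of all sizes is $0$ if the machine halts, and at least $1/2$ if it does not.}

We pass from the game to its graph of conflicts, a standard device in the theory of projective packings \cite{MRV,MSSV}. Discard each $q$ with $\ell_{qq}>0$. The $m$ remaining pairs are the vertices; we may assume $m\ge1$, since otherwise $\inf\mathcal L>0$ and the machine does not halt. Distinct vertices are adjacent, $q\sim q'$, if they have the same question or if $\ell_{qq'}+\ell_{q'q}>0$.

\subsection{Encoding the game}

Let $\Gamma$ be the adjacency matrix. As $\|\Gamma\|<m$, there are unit vectors $v_q\in\mathbb C^m$ with Gram matrix $1+\Gamma/m$, namely the columns of its square root. Let $w_q$ be the standard basis of a second, orthogonal copy of $\mathbb C^m$. We set
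\begin{equation}
M_q=v_qv_q^\dagger-4m^3\big(1-v_qv_q^\dagger-w_qw_q^\dagger\big).
\label{M}
\end{equation}

\textit{From a strategy to a frame.} Given a strategy, take $W_q=v_q\otimes P_q+w_q\otimes(1-P_q)$. Then $W_q^\dagger W_q=1$, while for $q\ne q'$ the product $W_q^\dagger W_{q'}$ equals $\Gamma_{qq'}P_qP_{q'}/m$. Hence $\|W^\dagger W-1\|_2=O(\sqrt{\mathcal L})$, and the isometry in the polar decomposition of $W$ is within $O(\sqrt{\mathcal L})$ of $W$. The objective in \eqref{nu}, evaluated at $W$, is the sum of $\tr P_q$ over the vertices, which is $|\mathcal X|-O(\mathcal L)$. Therefore $\nu(M)\ge|\mathcal X|$ if the machine halts.

\textit{From a frame to a strategy.} Let $W$ be any isometry. Decompose
\begin{equation*}
W_q=v_q\otimes\xi_q+w_q\otimes\chi_q+\zeta_q ,
\end{equation*}
where the range of $\zeta_q$ is orthogonal to $v_q\otimes\mathbb C^n$ and $w_q\otimes\mathbb C^n$. For $q\sim q'$,
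\begin{equation*}
0=W_q^\dagger W_{q'}=\frac1m\xi_q^\dagger\xi_{q'}+(W_q-\zeta_q)^\dagger\zeta_{q'}+\zeta_q^\dagger W_{q'} .
\end{equation*}
The matrices $H_q=\xi_q\xi_q^\dagger$ thus satisfy $0\le H_q\le1$ and $\tr H_qH_{q'}=\|\xi_q^\dagger\xi_{q'}\|_2^2\le2m^2(\|\zeta_q\|_2^2+\|\zeta_{q'}\|_2^2)$. Summing over ordered adjacent pairs, we bound the objective by
\begin{equation*}
\sum_q\tr H_q-4m^3\sum_q\|\zeta_q\|_2^2\ \le\ \sum_q\tr H_q-\sum_{q\sim q'}\tr H_qH_{q'} .
\end{equation*}
The right side is affine in each $H_q$ separately. We may therefore replace the $H_q$, one at a time, by projections without decreasing it. Call the resulting value $|\mathcal X|-\eta$. Put $H_q=0$ for discarded $q$, and let $\Sigma_x=\sum_iH_{(x,i)}$. The terms involving only the question $x$ add up to $2\tr\Sigma_x-\tr\Sigma_x^2$, so
\begin{equation*}
\eta=\sum_x\|1-\Sigma_x\|_2^2+\sum_{q\sim q',\ x\ne x'}\tr H_qH_{q'}\ \ge0 .
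\end{equation*}

Suppose $\eta\le1$. We round the $H_q$ to a strategy (compare \cite[Lemma 3.5]{KPS}). Fix $x$ and drop it from the notation. We have $\|1-\Sigma\|_2\le\sqrt\eta$ and
\begin{equation*}
\sum_{i\ne j}\|H_jH_i\|_2^2=\tr\Sigma(\Sigma-1)\le2\sqrt\eta .
\end{equation*}
Assign each eigenvalue of $\Lambda=\sum_jjH_j$ to a nearest answer, and let $P_i$ be the spectral projection assigned to $i$. Then $\sum_iP_i=1$ and
\begin{equation*}
\|(1-P_i)H_i\|_2\le2\|(\Lambda-i)H_i\|_2=2\Big\|\sum_{j\ne i}jH_jH_i\Big\|_2=O(\eta^{1/4}).
\end{equation*}
Since $P_iH_j=P_i(1-P_j)H_j$ for $j\neq i$, the four matrices $P_i$, $P_i\Sigma$, $P_iH_i$ and $H_i$ agree up to $O(\eta^{1/4})$ in $\|\cdot\|_2$. Whenever $\ell_{qq'}>0$, either $q\sim q'$ or one of $q,q'$ was discarded, and in both cases $\tr H_qH_{q'}\le2\sqrt\eta$. Consequently $\mathcal L(P)=O(\eta^{1/4})$. If the machine does not halt, this bounds $\eta$ from below. We have proved the following.

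\medskip
\noindent\textbf{Proposition 1.} \textit{From a Turing machine one can compute the matrices \eqref{M}, which have algebraic entries, and a rational $\eta_0>0$, such that $\nu(M)=|\mathcal X|$ if the machine halts and $\nu(M)\le|\mathcal X|-\eta_0$ otherwise. In particular $\nu$ is not computable.}

\section{Non-normal initial matrix}
\label{sec:nonnormal}

Let $a=h+ig$, with $h,g$ Hermitian and $[h,g]\ne0$. We will recover $\nu$ from the response of $E(a,b)$ to a small anti-Hermitian part of $b$. The calculation is a dimension-free Schrieffer-Wolff expansion \cite{SCHW}, used in the spirit of the perturbative gadgets of Ref.~\cite{KKR}.

\textit{Choice of phase.} Write $h=\sum_j\alpha_j\Pi_j$, with $\alpha_1<\dots<\alpha_r$. We may assume that
\begin{equation}
\Pi_jg\Pi_j\ \text{is a multiple of}\ \Pi_j\ \text{for every}\ j.
\label{scalar}
\end{equation}
Indeed, outside a finite set of real $s$, the distinct eigenvalues $\alpha_j(s)$ of $h+sg$ and their projections $\Pi_j(s)$ are analytic \cite[Ch.~II, \S1]{KATO}. Differentiating $(h+sg)\Pi_j=\alpha_j\Pi_j$ and multiplying by $\Pi_j$ on the left gives $\Pi_jg\Pi_j=\alpha_j'\Pi_j$. Then $\Pi_jh\Pi_j$ is a multiple of $\Pi_j$ too. For a rational $s$ outside the finite set, $(1-is)a=(h+sg)+i(g-sh)$ thus satisfies \eqref{scalar}. It can replace $a$, because $E((1-is)a,b)=E(a,(1+is)b)$.

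\subsection{Second-order expansion}

Amplify $a$ to a size $d$. Let $B$ and $C$ be Hermitian $d\times d$ matrices commuting with $h$. Assume that $\tr C\Pi_j=0$ for all $j$, and that the spectrum of $B$ on the range of $\Pi_j$ lies strictly below its spectrum on the range of $\Pi_{j+1}$. For $b=B+i\epsilon C$, $0<\epsilon\le1$, the overlap is
\begin{equation*}
\varphi(U)=\tr(BUhU^\dagger)+\epsilon\tr(CUgU^\dagger).
\end{equation*}
Let $e_s$ be the spectral projections of $B$, with $Be_s=\beta_se_s$ and $he_s=\alpha(s)e_s$. Put $\omega_{st}=(\alpha(s)-\alpha(t))(\beta_s-\beta_t)$, which is positive when $\alpha(s)\ne\alpha(t)$. For a unitary $V\in U(N)$ commuting with $h$, define
\begin{equation}
Y=VgV^\dagger,\qquad G=[C,Y],\qquad Q(V)=\sum_{\alpha(s)>\alpha(t)}\frac{\|e_sGe_t\|_2^2}{\omega_{st}} .
\label{Q}
\end{equation}
We show that $\max_VQ$ is the coefficient of $\epsilon^2$ in $\max_U\varphi$.

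\textit{Lower bound.} By \eqref{scalar}, $\tr CY=0$ and $\Pi_jG\Pi_j=0$. Hence $\varphi(V)=\tr Bh$, and the anti-Hermitian matrix $S=\sum_{\alpha(s)\ne\alpha(t)}e_sGe_t/\omega_{st}$ satisfies
\begin{equation*}
\|S\|=O(1),\qquad [h,[B,S]]=G,\qquad \tr SG=-2Q(V).
\end{equation*}
By cyclicity, $\tr B[S,h]=0$, $\tr B[S,[S,h]]=\tr SG$ and $\tr C[S,Y]=-\tr SG$. Taylor expansion in operator norm gives
\begin{equation}
\varphi(e^{\epsilon S}V)=\tr Bh+\epsilon^2Q(V)+O(\epsilon^3).
\label{trial}
\end{equation}

\textit{Locating the maximizer.} Let $\Delta(U)=\tr Bh-\tr(BUhU^\dagger)$. For $j<r$ put $P=\Pi_{j+1}+\dots+\Pi_r$ and $P'=UPU^\dagger$. Let $\gamma$ be the midpoint and $\rho$ the half-width of the spectral gap of $B$ that separates $P$ from $1-P$. Since $\tr P=\tr P'$,
\begin{equation*}
\tr B(P-P')=\tr\Big\{|B-\gamma|\big[P(1-P')P+(1-P)P'(1-P)\big]\Big\}\ge\rho\|P-P'\|_2^2 .
\end{equation*}
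The sum of the left sides, with weights $\alpha_{j+1}-\alpha_j$, is $\Delta(U)$. So $\Delta(U)\ge0$ and $\|[U,\Pi_j]\|_2^2=O(\Delta(U))$ for all $j$. Applying \eqref{round} to each block column of $U$, we find a unitary $V$ commuting with $h$ such that $\|U-V\|_2^2=O(\Delta(U))$.

Now let $U$ maximize $\varphi$. The inequality $\varphi(U)\ge\varphi(V)$ gives $\Delta(U)\le2\epsilon\|C\|\|g\|\,\|U-V\|_2$. Therefore $\|U-V\|_2=O(\epsilon)$.

\textit{Upper bound.} Closeness in $\|\cdot\|_2$ does not control cubic Taylor terms uniformly in $N$, so we compare $U$ directly with the trial point in \eqref{trial}. Write $U=e^{\epsilon S}(1+Z)V$, where $1+Z$ is unitary and $\|Z\|_2=O(\epsilon)$. For a matrix $X$ set
\begin{equation*}
\delta X=(1+Z)X(1+Z)^\dagger-X=[Z,X]+[Z,X]Z^\dagger .
\end{equation*}
Both $\|\delta h\|_2$ and $\|\delta Y\|_2$ are $O(\epsilon)$. Expanding only the exponentials, we obtain
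\begin{align*}
\varphi(U)-\varphi(e^{\epsilon S}V)
&=\tr\big(e^{-\epsilon S}Be^{\epsilon S}\delta h\big)+\epsilon\tr\big(e^{-\epsilon S}Ce^{\epsilon S}\delta Y\big)\\
&=-\Delta(1+Z)+\epsilon\tr\big([B,S]\,\delta h+C\,\delta Y\big)+O(\epsilon^3).
\end{align*}
The first term is nonpositive. In the second, the part linear in $Z$ is $\epsilon\tr\{Z([h,[B,S]]-G)\}=0$, and the rest is $O(\epsilon\|Z\|_2^2)=O(\epsilon^3)$. Together with \eqref{trial}, this proves, uniformly in $N$,
\begin{equation}
E_N(a,B+i\epsilon C)=\tr Bh+\epsilon^2\max_VQ(V)+O(\epsilon^3).
\label{second}
\end{equation}

\subsection{Choice of the final matrix}

The $m$ matrices $M_q$ have to be stored in the two matrices $B$ and $C$. The denominators in \eqref{Q} make this possible. The Cauchy matrix $[1/(p+q)]_{p,q=1}^m$ is invertible, so there are Hermitian $\tilde M_p$ with $\sum_p\tilde M_p/(p+q)=M_q$. Take an integer $c\ge\max_p\|\tilde M_p\|$ and put $A_p=(\tilde M_p+c)^{1/2}$. Then
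\begin{equation}
M_q'=\sum_{p=1}^m\frac{A_p^2}{p+q}\ge0,\qquad \nu(M')=\nu(M)+c\sum_{p,q=1}^m\frac1{p+q}.
\label{cauchy}
\end{equation}

Since $a$ is non-normal, $T=\Pi_lg\Pi_j\ne0$ for some $j<l$. Choose such a pair with $l-j$ minimal and let $\sigma=\|T\|$. Take $d=2m(m+1)k$. In the range of $\Pi_l$ choose isometric embeddings $J_0,\dots,J_m$ of $\mathbb C^{2m}$ with mutually orthogonal ranges. In the range of $\Pi_j$ choose orthonormal vectors $u_1,\dots,u_m$. All of these can be given algebraic entries. We set
\begin{equation*}
C=\sum_{p=1}^m\big(J_pA_pJ_0^\dagger+J_0A_pJ_p^\dagger\big).
\end{equation*}
For an integer $R>m$, we let $B$ act as
\begin{equation*}
\begin{cases}
(i-l+1)R&\text{on }\Pi_i,\ i>l,\\
p\ \text{on the range of }J_p\ (1\le p\le m),\quad R\ \text{elsewhere}&\text{on }\Pi_l,\\
i/r&\text{on }\Pi_i,\ j<i<l,\\
-q\ \text{on }u_q\ (1\le q\le m),\quad -R\ \text{elsewhere}&\text{on }\Pi_j,\\
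(i-j-1)R&\text{on }\Pi_i,\ i<j,
\end{cases}
\end{equation*}
where $i$ is a block index. These matrices satisfy the assumptions of \eqref{second}.

\textit{Evaluation of $Q$.} Let $N=dn$. As $C$ is supported on $\Pi_l$, a term of \eqref{Q} vanishes unless one of $e_s,e_t$ lies under $\Pi_l$. It also vanishes if the other lies under $\Pi_i$ with $j<i<l$, by the minimality of $l-j$. All remaining terms have $|\beta_s-\beta_t|\ge R$, except those with $e_s=J_pJ_p^\dagger$ and $e_t=u_qu_q^\dagger$. For these,
\begin{equation*}
\omega_{st}=(\alpha_l-\alpha_j)(p+q),\qquad J_p^\dagger Gu_q=\sigma A_pW_q,\qquad W_q=\sigma^{-1}J_0^\dagger VTV^\dagger u_q .
\end{equation*}
After amplification $W_q$ is a $2mn\times n$ matrix. Summing over $p$ with the help of \eqref{cauchy}, we find
\begin{equation}
Q(V)=\frac{\sigma^2}{d(\alpha_l-\alpha_j)}\,\frac1n\sum_q\Tr\big(W_q^\dagger M_q'W_q\big)+O(1/R).
\label{Qframe}
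\end{equation}
The constant in the error is independent of $R$, because $G$ is.

The matrix $W=(W_1,\dots,W_m)$ is a contraction, and every isometry $W$ occurs for some $V$. To see the latter, note that the amplified $T$ has the singular value $\sigma$ with multiplicity at least $mn$. There are thus isometries $\phi$ and $\psi$ from $\mathbb C^{mn}$ into the ranges of $\Pi_j$ and $\Pi_l$ with $T\phi=\sigma\psi$. It suffices to choose the corresponding two blocks of $V$ so that $V\phi=(u_1,\dots,u_m)$ and $V\psi=J_0W$.

Since $M_q'\ge0$, the sum in \eqref{Qframe} is convex in $W$. Its maximum over contractions is attained at an extreme point, that is, at an isometry. Taking the supremum over $n$ in \eqref{second} and \eqref{Qframe}, we arrive at
\begin{equation}
\nu(M')=\frac{d(\alpha_l-\alpha_j)}{\sigma^2}\,\frac{E(a,B+i\epsilon C)-\tr Bh}{\epsilon^2}+O(1/R)+O_R(\epsilon).
\label{reduction}
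\end{equation}
Only the last constant depends on $R$. Choosing first $R$ and then $\epsilon$, we could compute $\nu(M)$ from an algorithm for $E(a,\cdot)$. This contradicts Proposition~1.

\medskip
\noindent\textbf{Proposition 2.} \textit{If $a$ is non-normal and has algebraic entries, then $b\mapsto E(a,b)$ is not computable.}

\section{Normal initial matrix}
\label{sec:normal}

Now let $a$ be normal, with distinct eigenvalues $z_1,\dots,z_r$ that do not lie on a line. The coefficient \eqref{Q} vanishes, and a different mechanism is needed. Assuming that $E(a,\cdot)$ is computable, we show in three steps that $E$ is computable in both arguments.

\subsection{Isolating three eigenvalues}

Some circle passes through three eigenvalues and has none in its interior; the circumcircle of any Delaunay triangle will do. Call the three eigenvalues $z_1,z_2,z_3$, the center $z_0$ and the radius $\rho$. Put $a'=\diag(z_1,z_2,z_3,z_3)$, and let $b'$ be any matrix with algebraic entries and size $4s$. Amplified to the size $d=2sk$, the matrix $a$ is unitarily equivalent to $a''\oplus(a'\otimes1_s)$ with $a''$ diagonal. We take
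\begin{equation*}
b=\lambda b_0+(0\oplus b'),\qquad b_0=a''\oplus z_01_{4s}.
\end{equation*}
Let $e_0=0\oplus1$, and let $e_j$ be the (possibly zero) spectral projection of $a''$ for $z_j$. For $X=UaU^\dagger=\sum_jz_jP_j$ define $\Delta(X)=\|X-b_0\|_2^2-\rho^2\tr e_0$. Both $X$ and $b_0$ are normal, and $|z_0-z_j|\ge\rho$, so
\begin{equation*}
\Delta(X)=\sum_{i=0}^r\sum_{j=1}^r|z_i-z_j|^2\tr e_iP_j-\rho^2\tr e_0\ \ge\ \theta^2\sum_{j=1}^r\|(1-P_j)e_j\|_2^2 ,
\end{equation*}
where $\theta$ is the smallest distance between distinct eigenvalues. It follows that $\Delta$ vanishes exactly on the matrices $a''\oplus X'$ with $X'$ unitarily equivalent to the amplified $a'$.

Every $X$ is within $O(\sqrt\Delta)$ of this set in $\|\cdot\|_2$. Indeed, \eqref{round} gives partial isometries $y_j$ from the range of $e_j$ into that of $P_j$ with $\|y_j-e_j\|_2=O(\sqrt\Delta)$, for $j\ge1$. The projection $1-\sum_{j\ge1}y_jy_j^\dagger$ has the rank of $e_0$ and is within $O(\sqrt\Delta)$ of it. One more use of \eqref{round} gives a partial isometry $y_0$ from $e_0$ onto this projection, with the same bound. The unitary $y=\sum_{j\ge0}y_j$ satisfies $\|y-1\|_2=O(\sqrt\Delta)$ and $\Delta(y^\dagger Xy)=0$.

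We have $\re\tr Xb_0^\dagger=c_0-\Delta(X)/2$, where $c_0=(\|a\|_2^2+\|b_0\|_2^2-\rho^2\tr e_0)/2$. Hence \eqref{penalty} gives
\begin{equation*}
E(a,b)=\lambda c_0+\frac{4s}{d}E(a',b')+O(1/\lambda),
\end{equation*}
and $E(a',\cdot)$ is computable.

The orbit of $a'$ consists of the matrices $z_3+(z_1-z_3)P_1+(z_2-z_3)P_2$, where $P_1,P_2$ are mutually orthogonal projections of normalized trace $1/4$. The numbers $z_1-z_3$ and $z_2-z_3$ are linearly independent over the reals. The Hermitian parts $L_1,L_2$ of $(z_1-z_3)b'^\dagger$ and $(z_2-z_3)b'^\dagger$ can therefore be prescribed freely. So for Hermitian $4s\times4s$ matrices $L_1,L_2$ with algebraic entries we can compute
\begin{equation}
\Theta(L_1,L_2)=\sup_n\ \max_{P_1P_2=0,\ \tr P_1=\tr P_2=1/4}\big(\tr L_1P_1+\tr L_2P_2\big),
\label{Theta}
\end{equation}
where the projections have size $4sn$.

\subsection{From two projections to a reflection}

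Let $D$ and $S$ be Hermitian of size $2s$, and let $T=1+\epsilon S$ with $\epsilon\|S\|\le1/2$. In \eqref{Theta} we take
\begin{equation*}
L_i=J_iDJ_i^\dagger-\lambda(1-J_iJ_i^\dagger),\qquad
J_1=\begin{pmatrix}1\\0\end{pmatrix},\qquad
J_2=\begin{pmatrix}T/2\\ \sqrt{1-T^2/4}\end{pmatrix}.
\end{equation*}
The $J_i$ are isometries with $J_2^\dagger J_1=T/2$, and the penalty is now $\Delta=\sum_i\|(1-J_iJ_i^\dagger)P_i\|_2^2$. For a projection $p$, denote by
\begin{equation*}
\hat p=Tp\,(pT^2p)^{-1}pT
\end{equation*}
the projection onto the range of $Tp$. The inverse is taken on the range of $p$ and has norm at most $4$.

The penalty vanishes exactly when $P_i=J_ip_iJ_i^\dagger$, where $p_1,p_2$ are projections of rank $sn$ in $\mathbb C^{2sn}$ with $p_2Tp_1=0$. By counting dimensions, the last condition means $p_2=1-\hat p_1$. In general, \eqref{round} gives projections $p_i$ of rank $sn$ with $\|P_i-J_ip_iJ_i^\dagger\|_2=O(\sqrt\Delta)$. Then $\|p_2Tp_1\|_2=O(\sqrt\Delta)$, and since the ranks of $\hat p_1$ and $p_2$ add up to the dimension,
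\begin{equation*}
\|1-\hat p_1-p_2\|_2^2=2\|p_2\hat p_1\|_2^2=O(\Delta).
\end{equation*}
Thus \eqref{penalty} applies. On the zero set the objective is $\frac12\tr D(1+p_1-\hat p_1)$, with the trace now normalized by $2sn$. In terms of the traceless reflection $\varrho=2p_1-1$ we have, in operator norm,
\begin{equation*}
\hat p_1-p_1=\epsilon(Sp_1+p_1S-2p_1Sp_1)+O(\epsilon^2)=\frac\epsilon2(S-\varrho S\varrho)+O(\epsilon^2).
\end{equation*}
Let $\Omega(D,S)$ be the supremum of $\tr D\varrho S\varrho$ over all $n$ and all traceless Hermitian unitaries $\varrho$ of size $2sn$. We have shown that
\begin{equation*}
\Theta(L_1,L_2)=\frac12\tr D+\frac\epsilon4\big[\Omega(D,S)-\tr DS\big]+O(\epsilon^2)+O(1/\lambda).
\end{equation*}
Choosing first $\epsilon$ and then $\lambda$, we can compute $\Omega$.

\subsection{From a reflection to an arbitrary bridge}

Let $a^\circ=h+ig$ and $b^\circ=B+iC$ be any two matrices with algebraic entries, amplified to a common size $s$ and split into Hermitian parts. Adding scalars to them changes $E(a^\circ,b^\circ)$ by a known amount, so we may assume $h,B\ge0$ and $g,C\le0$. Take
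\begin{equation*}
D=\begin{pmatrix}B&0\\0&g\end{pmatrix},\qquad
S=\begin{pmatrix}C&0\\0&h\end{pmatrix},\qquad
\varrho=\begin{pmatrix}x&u\\u^\dagger&y\end{pmatrix}.
\end{equation*}
Then
\begin{equation*}
\Tr D\varrho S\varrho=\Tr BxCx+\Tr gyhy+\big[\Tr Buhu^\dagger+\Tr Cugu^\dagger\big].
\end{equation*}
The first two terms are nonpositive. The bracket is a convex function of the contraction $u$, so it is maximized at a unitary. Every unitary $u$, together with $x=y=0$, defines a traceless reflection. Hence
\begin{equation*}
\Omega(D,S)=\tfrac12E(a^\circ,b^\circ).
\end{equation*}
Taking for $a^\circ$ the $2\times2$ Jordan block, we contradict Proposition~2.

\medskip
\noindent\textbf{Proposition 3.} \textit{If $a$ is normal, has algebraic entries, and its eigenvalues do not lie on a line, then $b\mapsto E(a,b)$ is not computable.}

\section{Comparison with free probability}

We saw in the introduction that (i) implies (ii) and (iv). Propositions 2 and 3 show that (ii) implies (i), and Sec.~\ref{sec:strong} shows that (ii) and (iii) are equivalent. It remains to deduce (ii) from (iv). We use the familiar argument of approximation from both sides \cite{FNT,MIP,GH}.

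Running over all $N$ and over unitaries with entries in $\mathbb Q+i\mathbb Q$, which are dense, produces lower bounds converging to $E(a,b)$.

For upper bounds, fix a rational $R\ge\max(\|a\|,\|b\|)$. Consider Hermitian linear functionals $\tau$ on polynomials of degree at most $2n$ in noncommuting letters $x,x^\dagger,y,y^\dagger$. Within this degree, require that $\tau$ be unital and cyclic, that it reproduce the $*$-moments of $a$ and of $b$, that $\tau(p^\dagger p)\ge0$ for polynomials $p$, and that $|\tau(w)|\le R^{\deg w}$ for words $w$. These conditions define a compact semialgebraic set with algebraic coefficients, so the maximum $E^{(n)}$ of $\re\tau(xy^\dagger)$ on it is computable. Clearly $E^{(n)}\ge E^{(n+1)}\ge E^*$. A pointwise limit of maximizers along a subsequence is a positive trace with exponentially bounded moments, and it comes from a coupling by the GNS construction \cite[Sec.~5.2]{AGZ}. Thus $E^{(n)}$ decreases to $E^*$.

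If $E=E^*$ for all $b$, one computes $E$ by running both procedures until they agree to the requested accuracy. This completes the proof of the Theorem.

\textit{Comments.} Let $a$ have algebraic entries and not be essentially Hermitian.

First, for a matrix $b$ with $E<E^*$, no optimal coupling is Connes embeddable. An embeddable coupling can be placed in a tracial ultraproduct of the algebras $M_N(\mathbb C)$. Trace-preserving embeddings of a finite-dimensional algebra into this factor are unitarily conjugate, and its unitaries lift to sequences of unitary matrices. The overlap of such a coupling is therefore at most $E$. This reduces the $n^2$-tuples of Ref.~\cite{GJNS} to pairs of Hermitian matrices. One of the pairs can even be commuting, with a joint spectrum of three points. Both numbers are optimal, since a single Hermitian matrix and a normal matrix with two eigenvalues are essentially Hermitian.

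Second, the size at which the asymptotics sets in cannot be predicted. For every computable choice of an admissible size $N_0(b)$ there is a $b$ with
\begin{equation*}
\liminf_{N\to\infty}F_N(a,b)>F_{N_0(b)}(a,b)+\|b\|^{1/2}.
\end{equation*}
Otherwise \eqref{laplace} would give $E_{N_0}\le E\le E_{N_0}+\|b\|^{1/2}+2+2\ln(1+2\|a\|\|b\|)$ for all $b$. A rational approximation of the finite-dimensional maximum $E_{N_0}$ would then satisfy (iii).

Third, for non-normal $a$ it does not help to make the final matrix weakly non-Hermitian. The matrices used in \eqref{reduction} are $(1+is)(B+i\epsilon C)$, and $s$ and $\epsilon$ can be taken as small as we please. Proposition~2 thus remains true under the restriction $\|b-b^\dagger\|\le\delta\|b\|$, for any fixed $\delta>0$.

\section{Summary}

We have determined which initial matrices with algebraic entries allow the large $N$ action of the Ginibre bridge to be estimated effectively for all final matrices, in the sense of (iii). They are the shifted and rotated Hermitian matrices, for which the problem is the Hermitian one. For every other such matrix, even this rough estimate decides the halting problem. The forward HJ equations of Ref.~\cite{GNT} are unaffected by this result. Their extension to bridges with arbitrary endpoints, however, cannot lead to an algorithm, whatever auxiliary variables are added.

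Our construction uses final matrices of unbounded size and norm. It leaves room for exact solutions in special families and for variational formulas that cannot be evaluated effectively, and it does not exhibit a single pair $a,b$ with an uncomputable free energy. When both endpoints are normal, $E$ is the value of a classical transport problem in the plane, and \eqref{laplace} determines $F_N$ up to a logarithmic error. We do not know whether the free energy is then computable to arbitrary accuracy.

\end{document}
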